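# The Price of Sparsity in Linear-Quadratic Control with Controllers of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the optimal linear-quadratic (LQ) cost depends on the number of feedback links when the controller may be any linear time-invariant (LTI) system. The plant has $n$ states, $n$ inputs and independent Gaussian entries. Let $J_k$ be the optimal cost over all topologies with $k$ links and all controller orders. With probability tending to one, $\log J_k$ is of order $(n^2/k)^{1/2}$ for $k\le(1-\epsilon)n$, and of order $(n^2/k)^{1/6}+\log n$ for $k\ge(1+\epsilon)n$. In particular, the number of links necessary and sufficient for a polynomial cost is of order $n^2/\log^6 n$. The lower bound combines a uniform estimate for random determinants with Harnack's inequality in the frequency domain. The upper bound is attained by identical local compensators and one fully connected group of about $\sqrt k$ agents. As a consequence, fully decentralized periodic controllers outperform all fully decentralized LTI controllers on these plants by a factor $\exp(cn^{1/6})$.

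**Index Terms.** Linear-quadratic problem, sparse feedback, decentralized control, fundamental limitations, random matrices.

## I. Introduction

How many feedback links does good control require? Feng, Li and Ni [1] treat the sparse feedback LQ (SF-LQ) problem and the distributed LQ problem with fixed topology (DFT-LQ) in one framework, and they name the trade-off between information exchange and performance as their underlying concern. Their algorithms return a sparse static gain and an upper bound on its cost. A large cost may then be due to the algorithm, to the convex restriction, to the absence of controller memory, or to the missing links.

This paper isolates the effect of the missing links. For Gaussian plants, we find the optimal cost over all topologies and all LTI controllers, up to constants in the exponent. The argument has three parts. First, we attach to each complex frequency a number in $[0,1]$ that measures the fraction of loops operating at high gain. Second, we prove that sparsity and stability force this number to change slowly with frequency, so that the bandwidth must be very large. Third, we construct controllers that match the resulting bound.

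### A. Related Works

**1) DFT-LQ Problem.** Wang and Davison [2] characterized when a decentralized LTI controller can stabilize a plant, without estimating the cost. Optimal synthesis is convex under quadratic invariance [3], which generally fails for dense plants with sparse controllers. Near-optimal decentralized controllers may also need unbounded order [4]. Lower bounds are known in particular settings, such as time-domain limitations related to the relative gain array [5] and localized feedback on lattices [6].

Agents can also signal through the plant [7]. Periodic controllers use this to remove fixed modes [8] and to approach the centralized LQR cost [9].

**2) SF-LQ Problem.** Sparsity-promoting algorithms [1], [10] trace a trade-off curve but do not certify it. For spatially decaying or networked plants, localized controllers are nearly optimal [11], [12]. The closest lower bounds concern few *actuators*: the control energy [13] and the optimal cost [14] can then grow exponentially with $n$. Our regime $k<n$ refines this phenomenon by counting links. Those arguments give nothing for $k\ge n$, where every actuator and sensor can be used. We know of no earlier superpolynomial lower bound in that regime for typical plants and controllers of unrestricted order.

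**3) Analytic Tools.** Regularized log-determinants satisfy Hamilton–Jacobi equations in the large-$n$ limit [15], and characteristics are an established tool for local spectral laws [16]. Lemma 3 applies these ideas to high positive and negative moments at finite $n$. The use of the hyperbolic metric in feedback design goes back to gain margin theory [17]. Our construction uses classical tangential interpolation with Blaschke–Potapov products [18] and the separation quantity in Carleson's theorem [19].

### B. Contributions

**1) Contributions for LQ Control.**

- We prove that, with high probability and simultaneously for all $k$,
$$
\log J_k\asymp\begin{cases}(n^2/k)^{1/2}, & 1\le k\le(1-\epsilon)n,\\ (n^2/k)^{1/6}+\log n, & (1+\epsilon)n\le k\le n^2;\end{cases}
$$
see Theorem 3. As $k$ crosses $n$, the cost drops from $\exp(\Theta(n^{1/2}))$ to $\exp(\Theta(n^{1/6}))$.
- We obtain the corresponding law for group sparsity, and a stretched-exponential separation between LTI and periodic decentralized control; see Section V.

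**2) Contributions to the Analysis of Structured Controllers.**

- A controller of arbitrary order has arbitrarily many parameters, so a union bound over controllers is unavailable. We take a union bound only over the possible *values* $K(s)$, and connect different frequencies by subharmonicity; see Lemmas 4 and 5.
- We bound the cost of stabilization through $r$ random input and output channels by the local hyperbolic density of the unstable poles, rather than by their total number; see Lemma 6.

**Notation.** The spectral norm, Frobenius norm and least singular value are $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_{\min}$. The transpose is $M^\top$, the conjugate transpose is $M^*$, and $(X;Y)$ stacks $X$ above $Y$. We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a subscript $\epsilon$ allows dependence on $\epsilon$. The symbol $\asymp$ means equality up to constant factors. Throughout, $n$ is sufficiently large, and "w.h.p." means with probability tending to one as $n\to\infty$.

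## II. Preliminaries

Consider the system
$$
\dot x=Ax+Bu+w,\qquad x,u,w\in\mathbb R^n,
$$
with feedback $u=-Kx$, where $K(s)$ is a proper real-rational matrix of any order. Put $\Phi=(sI-A+BK)^{-1}$.

Let $\mathcal S$ be the set of controllers whose minimal realization gives a Hurwitz closed-loop matrix. Equivalently, the four maps
$$
\Phi,\qquad K\Phi,\qquad \Phi BK,\qquad K-K\Phi BK \tag{1}
$$
are stable. For $K\in\mathcal S$, the LQ cost is
$$
J(K)=\|\Phi\|_{\mathcal H_2}^2+\|K\Phi\|_{\mathcal H_2}^2 .
$$
It equals the long-run average of $\mathbb E(\|x\|^2+\|u\|^2)$ when $w$ is standard white noise.

**Assumption 1.** The entries of $G\doteq[A\ \ B]\in\mathbb R^{n\times2n}$ are independent $N(0,1/n)$ variables.

This assumption is in force throughout. We use the following known facts.

**Lemma 1** ([20], [21], [22]). *There is an absolute constant $C_0>0$ such that the following hold w.h.p.*

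1. *$\|G\|\le3$ and $\|B^{-1}\|\le n^2$.*
2. *Each of $A$ and $B$ has the form $V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1}$, with $\|V\|,\|V^{-1}\|\le n^{C_0}$ and $|\lambda_a-\lambda_b|\ge n^{-C_0}$ for $a\ne b$.*
3. *For each of $A$ and $B$, every disc with center in $\{|\lambda|\le3\}$ and radius $t\ge n^{-2/5}$ contains at most $2nt^2$ eigenvalues.*

The bound on $\|G\|$ is in [20]. The bound on $\|B^{-1}\|$ and part 2 follow from Theorems 1.4G, 1.6 and 1.7 of [21]. Part 3 follows from the local circular law [22, Theorem 20].

Parts 2 and 3 imply that, for every $a$ and every $0<\varrho\le200$,
$$
\sum_{b\ne a}\log\coth\frac{|\lambda_a-\lambda_b|}{\varrho}\le C\big(n\varrho^2+n^{1/4}\big). \tag{2}
$$
Indeed, at most $2n^{1/5}$ eigenvalues lie within $n^{-2/5}$ of $\lambda_a$, and each contributes $O(\log n)$. The others contribute at most $\int_0^\infty2nt^2\,|\frac{d}{dt}\log\coth(t/\varrho)|\,dt=Cn\varrho^2$.

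### A. SF-LQ Problem

A *link* is an entry $K_{ij}$ that is not identically zero, and $\|K\|_0$ is the number of links. As in [3], a link is counted whenever $u_i$ uses $x_j$, so a relayed measurement also counts. The optimal value of the SF-LQ problem with budget $k$ is
$$
J_k\doteq\inf\{J(K):K\in\mathcal S,\ \|K\|_0\le k\}.
$$

### B. DFT-LQ Problem

For a topology $\mathcal T\subseteq[n]^2$, let $J_{\mathcal T}$ be the infimum of $J(K)$ over all $K\in\mathcal S$ supported on $\mathcal T$. Then $J_k=\min_{|\mathcal T|\le k}J_{\mathcal T}$. We use the two topologies
$$
\mathcal B_r\doteq[r]\times[r],\qquad \mathcal D_r\doteq\mathcal B_r\cup\{(i,i):i\in[n]\}.
$$
They have $r^2$ and $n+r^2-r$ links, respectively. The topology $\mathcal D_1$ is fully decentralized.

## III. Lower Bound for Controllers of Arbitrary Order

### A. A Potential Function

A *frame* is a matrix $W=(X;Y)$ in which $X\in\mathbb C^{n\times n}$ and $Y\in\mathbb C^{2n\times n}$ both have rank $n$. Define
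$$
F_t(W)\doteq\log\det(X^*X+tY^*Y)-nt,\qquad F(W)\doteq\max_{t\ge0}F_t(W).
$$

**Lemma 2.** *The maximizer $\tau(W)$ is unique, lies in $[0,1)$, and depends only on the column space of $W$. For $t\in[0,1]$,*
$$
F(W)-F_t(W)\ge\tfrac n4\,(t-\tau(W))^2 . \tag{3}
$$

The next lemma shows that $F(W)$ predicts $\log|\det(X+GY)|^2$, with errors that do not depend on the conditioning of $W$.

**Lemma 3.** *Let $W$ be a deterministic frame and let $M=X+GY$. For $\nu\in[n]$ and $0<\theta_1\le1$,*
$$
\mathbb E\,|\det M|^{2\nu}\le e^{\nu F(W)+2\nu}\,n^{4\nu^2}, \tag{4}
$$
$$
\mathbb E\,\det(M^*M+\theta_1Y^*Y)^{-\nu}\le e^{-\nu F(W)}\,(5/\theta_1)^{3\nu^2}. \tag{5}
$$

Call a frame *$k$-sparse* if it has the same column space as $(sI;-I;K)$ for some $s\in\mathbb C\setminus\{0\}$ and some constant complex matrix $K$ with at most $k$ nonzero entries.

**Lemma 4.** *Fix $k\in[n^2]$ and $L\ge\log n$. The following holds with probability at least $1-2e^{-kL}$. If $\|G\|\le3$, then every $k$-sparse frame with $X+GY=I$ and $\|Y\|\le e^L$ satisfies*
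$$
|F(W)|\le C\sqrt k\,L .
$$

The proofs of Lemmas 2–4 are in the Appendix.

### B. Cost Analysis

To a controller $K\in\mathcal S$ with $\|K\|_0\le k$ we attach
$$
X(s)=s\Phi(s),\qquad Y(s)=(-\Phi(s);K(s)\Phi(s)),\qquad W(s)=(X(s);Y(s)). \tag{6}
$$
These functions are holomorphic in the right half-plane and satisfy $X+GY=I$. Away from the poles of $K$, the matrix $W(s)$ is a $k$-sparse frame.

The number $\tau(W(s))$ is close to one for small $s>0$ and close to zero for large $s$. The following deterministic lemma limits how fast it can change.

**Lemma 5.** *Let $W(s)$ be holomorphic in the right half-plane and a frame outside a discrete set $\mathcal E$. Let $0<s_-<s_+$ lie outside $\mathcal E$. Suppose that $|F(W(s))|\le T$ for all $s\notin\mathcal E$ with $\operatorname{Re}s\ge s_-/2$. Then*
$$
|\tau(W(s_-))-\tau(W(s_+))|\le C\Big(1+\log\frac{s_+}{s_-}\Big)\sqrt{\frac Tn}.
$$

A controller of cost $e^L$ must complete the transition within $O(L)$ octaves, while Lemma 4 gives $T=C\sqrt kL$. Hence $L^3\ge cn/\sqrt k$, which is the source of the exponent $1/6$.

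**Theorem 1.** *Fix $\epsilon\in(0,1)$. W.h.p. the following hold simultaneously.*

1. *For every $k\in[n^2]$, $\ \log J_k\ge c\,[(n^2/k)^{1/6}+\log n]$.*
2. *For every $1\le k\le(1-\epsilon)n$, $\ \log J_k\ge c_\epsilon(n^2/k)^{1/2}$.*

The proofs of Lemma 5 and Theorem 1 are in the Appendix. They use only that $K$ is meromorphic in the right half-plane and that $\Phi,K\Phi\in\mathcal H_2$. The bounds therefore also cover infinite-dimensional LTI controllers, including those with delays.

## IV. Controller Construction

The construction has two stages. First, every agent applies the same scalar compensator $\kappa(s)$, which spreads the crossover over $N$ octaves. This costs $e^{O(N)}$ and leaves about $n/N^2$ unstable poles per octave. Then $r$ fully connected agents remove those poles, at a cost $e^{O(n/(rN^2))}$. The two costs balance at $N=(n/r)^{1/3}$.

The second stage rests on the next lemma. For $\alpha\in(0,1)$, let $\mathbb H_\alpha=\{\operatorname{Re}s>-\alpha\}$. The Blaschke factor of a point $p\in\mathbb H_\alpha$ is $\beta_p(s)=(s-p)/(s+\bar p+2\alpha)$.

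**Lemma 6.** *Let $A_0,B$ be fixed real $n\times n$ matrices with $\|B\|\le3$, and let $\Lambda\ge n$ and $D\ge0$. Let $\kappa$ be a proper real-rational function with $|\kappa|\le\Lambda$ on $\overline{\mathbb H}_\alpha$. Suppose that $R=(sI-A_0+\kappa B)^{-1}$ has the following properties.*

- *(a) $\|R(s)\|\le\Lambda/|s+2|$ on the line $\operatorname{Re}s=-\alpha$.*
- *(b) The poles $p_1,\dots,p_q$ of $R$ in $\mathbb H_\alpha$ are simple, with $q\le n$, $|p_a|\le\Lambda$ and residues $v_aw_a^\top$. Both $[v_1\cdots v_q]$ and $B^\top[w_1\cdots w_q]$ have $\sigma_{\min}\ge1/\Lambda$.*
- *(c) $|\beta_{p_b}(p_a)|\ge1/\Lambda$ for $a\ne b$, and $\prod_{b\ne a}|\beta_{p_b}(p_a)|\ge e^{-D}$ for every $a$.*

*Let $Z_r$ consist of the first $r$ columns of an $n\times n$ matrix with independent $N(0,1)$ entries. With probability at least $1-C/n$, for every $r\in[n]$ there is a strictly proper real-rational $r\times r$ matrix $K_{\rm c}$ such that $K=\kappa I+Z_rK_{\rm c}Z_r^\top$ stabilizes $(A_0,B)$ and, for this plant,*
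$$
J(K)+\|\Phi\|_{\mathcal H_\infty}\le\Lambda^Ce^{4D/r}.
$$

For the first stage we take $\eta=2^{-N}n^{-C_0-1}$ and
$$
\kappa(s)=\Big(\eta+\frac8N\sum_{j=1}^N\frac1{s+2^j}\Big)^{-1}. \tag{7}
$$

**Theorem 2.** *W.h.p., simultaneously for all $r\in[n]$,*
$$
\log J_{\mathcal B_r}\le C\,\frac nr+C\log n,\qquad \log J_{\mathcal D_r}\le C\Big(\frac nr\Big)^{1/3}+C\log n .
$$

The proofs of Lemma 6 and Theorem 2 are in the Appendix. The main result now follows.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. W.h.p., simultaneously for all $k$, and with constants depending only on $\epsilon$,*
$$
\log J_k\asymp\begin{cases}(n^2/k)^{1/2}, & 1\le k\le(1-\epsilon)n,\\ (n^2/k)^{1/6}+\log n, & (1+\epsilon)n\le k\le n^2.\end{cases}
$$
*For every sufficiently large fixed $a$, the least $k$ with $J_k\le n^a$ is w.h.p. of order $n^2/(a\log n)^6$.*

*Proof.* Theorem 1 gives the lower bounds. In the first range, use $\mathcal B_r$ with $r=\lfloor\sqrt k\rfloor$, and note that $n/r\ge\sqrt n$. In the second range, use $\mathcal D_r$ with $r=\lfloor\sqrt{k-n}\rfloor\ge c_\epsilon\sqrt k$. The last statement follows by solving this upper bound and part 1 of Theorem 1 for $k$. ∎

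## V. Examples

**Example 1 (group sparsity).** As in [1], divide the states and inputs among $t$ agents, here of equal size $b=n/t$. Allow $\ell$ nonzero blocks, where $(1+\epsilon)t\le\ell\le t^2$. We find the optimal cost.

**Solution.** Apply Theorem 1 with $k=b^2\ell$ and Theorem 2 with $r=b\lfloor\sqrt{\ell-t}\rfloor$. W.h.p. the logarithm of the optimal cost is of order
$$
(t^2/\ell)^{1/6}+\log n .
$$
The partition thus matters only through the fraction of blocks in use. The lower bound applies in particular to the static gains produced by the methods of [1], [10], for every penalty weight and initialization.

**Example 2 (full decentralization).** We compare LTI controllers with linear periodic controllers on the topology $\mathcal D_1$.

**Solution.** By Theorems 1 and 2, w.h.p.
$$
\exp(cn^{1/6})\le J_{\mathcal D_1}\le\exp(Cn^{1/3}). \tag{8}
$$
We show that a periodic controller has long-run average cost at most $n^C$ under white noise. It uses the signalling idea of [7]–[9]. W.h.p., Lemma 1 holds and all $|B_{ij}|\ge n^{-3}$.

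A period consists of $n+1$ slots of length $h$. Let $\xi$ be the state at the start of the period.

- In slot $j\le n$, agent $j$ applies $u_j=\xi_j/h$ and all other inputs vanish. Each agent $i$ divides the increment of $x_i$ over this slot by $B_{ij}$ and stores the result as $\hat\xi^{(i)}_j$.
- In the last slot, agent $i$ applies the $i$th entry of $-(I+B^{-1})\hat\xi^{(i)}/h$.

Write $x(t)=\xi+B\int_0^tu+d(t)$, and let $\bar d$ be the supremum of $\|d\|$ over the period. If $d=0$, then $\hat\xi^{(i)}=\xi$ and the final state $\xi^+$ is zero. In general $|\hat\xi_j^{(i)}-\xi_j|\le2n^3\bar d$. Hence, for some $\Gamma=n^C$ independent of $h$,
$$
\|\xi^+\|\le\Gamma\bar d,\qquad \sup\|x\|+h\sup\|u\|\le\Gamma(\|\xi\|+\bar d).
$$
Also $\bar d\le3(n+1)h\sup\|x\|+\bar w$, where $\bar w$ is the largest norm of the integrated noise during the period. Choose $h=1/(12(n+1)\Gamma^2)$. Then
$$
\bar d\le\frac{\|\xi\|}{2\Gamma}+2\bar w,\qquad \|\xi^+\|\le\frac{\|\xi\|}2+2\Gamma\bar w .
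$$
Doob's inequality gives $\mathbb E\bar w^2\le n$. The closed loop is therefore stable, and its average cost is at most $n^C$.

By (8), time variation improves on every decentralized LTI controller by a factor $\exp(cn^{1/6})$, although decentralized LTI controllers do stabilize the plant.

## VI. Conclusion

For Gaussian plants, we determined the optimal LQ cost with $k$ links over LTI controllers of all orders, up to constants in the exponent. No amount of time-invariant memory gives a polynomial cost with $o(n^2/\log^6n)$ links, whereas a periodic controller achieves it with $n$ links.

Two questions remain open. Our bounds do not match throughout the window $k=(1+o(1))n$; in particular, there is a gap in (8). The proofs also use Gaussian entries, and we do not know whether the same law holds for other ensembles.

## Appendix

### Proof of Lemma 2

The function $t\mapsto F_t$ is strictly concave and tends to $-\infty$, so it has a unique maximizer $\tau$. Replacing $W$ by $WS$, with $S$ invertible, adds $\log|\det S|^2$ to every $F_t$ and leaves $\tau$ unchanged. We have
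$$
\partial_tF_t=\operatorname{Tr}\big[Y(X^*X+tY^*Y)^{-1}Y^*\big]-n. \tag{9}
$$
Let $q_1,\dots,q_n>0$ be the eigenvalues of $(X^*X+\tau Y^*Y)^{-1}Y^*Y$, and let $\bar q$ be their mean. Optimality gives $\bar q\le1$, with equality if $\tau>0$. Since $\tau q_i<1$, it follows that $\tau<1$.

For $h=t-\tau\in(-1,1]$ we have $h\bar q\le h$. By Jensen's inequality,
$$
F_t-F_\tau=\sum_i\log(1+hq_i)-nh\le n[\log(1+h)-h]\le-nh^2/4.\qquad∎
$$

### Proof of Lemma 3

**(i) A differential inequality.** Regard $G$ as a real matrix variable. For $\theta>0$, put
$$
H=M^*M+\theta Y^*Y,\qquad f(G,\theta)=\log\det H,
$$
$$
P=YH^{-1}Y^*,\qquad p=\operatorname{Tr}P,\qquad S=MH^{-1}M^*,\qquad \Xi=YH^{-1}M^*.
$$
Then $\operatorname{Tr}S=n-\theta p$ and $\theta P\preceq I$. Since $M^*M\preceq H$, we also have $\|\Xi\|_F^2\le p$. Differentiation gives
$$
\partial_\theta f=p,\qquad \partial_\theta^2f=-\operatorname{Tr}P^2\ge-p/\theta,
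$$
$$
\frac{\partial f}{\partial G_{ij}}=2\operatorname{Re}\Xi_{ji},\qquad \frac{\partial^2f}{\partial G_{ij}^2}=2P_{jj}(1-S_{ii})-2\operatorname{Re}(\Xi_{ji}^2).
$$
Summing over $i,j$ yields $\|\nabla_Gf\|_F^2\le4p$ and $|\Delta_Gf-2\theta p^2|\le2p$. Hence, for $\mu=\pm\nu$,
$$
\frac1{2n}\Delta_Ge^{\mu f}\le\frac1n\big(\mu\theta p^2+3\nu^2p\big)e^{\mu f}. \tag{10}
$$
We combine this with the heat identity
$$
\frac d{du}\mathbb E\,\phi(\sqrt uG)=\frac1{2n}\mathbb E\,(\Delta\phi)(\sqrt uG).
$$
It applies below because all functions involved, and their derivatives, have polynomial growth.

**(ii) Proof of (4).** Let $d=8\nu^2$. For $y\in\mathbb R^d$, put $U(G,y)=e^{\nu f(G,\|y\|^2)}$, which is a polynomial in $(G,y)$. With $\theta=\|y\|^2$ we have $\Delta_y=4\theta\partial_\theta^2+2d\,\partial_\theta$ on radial functions. Therefore
$$
\frac1{4\nu n}\Delta_yU\ge\frac1n\big(\nu\theta p^2+(d/2-1)p\big)U\ge\frac1{2n}\Delta_GU .
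$$
Let $g\sim N(0,I_d/(2\nu n))$ be independent of $G$. The last inequality shows that $\mathbb E\,U(\sqrt uG,\sqrt{1-u}\,g)$ is nonincreasing on $[0,1]$. Thus
$$
\mathbb E|\det M|^{2\nu}\le\mathbb E\,e^{\nu f(0,\|g\|^2)} .
$$
Moreover,
$$
f(0,\theta)\le f\big(0,\tfrac{n-1}n\theta\big)+n\log\tfrac n{n-1}\le F(W)+(n-1)\theta+2 .
$$
Since $\mathbb E\,e^{\nu(n-1)\|g\|^2}=n^{d/2}$, we obtain (4).

**(iii) Proof of (5).** Put $\tau=\tau(W)$, $a=3\nu/n\le3$, and
$$
\sigma(u)=1-u+\theta_1/4,\qquad \theta(u)=\tau\sigma^2+a\sigma,\qquad \Psi(u)=\mathbb E\,e^{-\nu f(\sqrt uG,\theta(u))}.
$$
Then $\theta(0)\ge\tau$ and $0<\theta(1)\le\theta_1$. Apply (10) and maximize the resulting quadratic in $p$:
$$
\Psi'\le\nu\,\mathbb E\Big[e^{-\nu f}\Big((a-\theta')p-\frac{\theta p^2}n\Big)\Big]\le\nu n\,\frac{(a-\theta')^2}{4\theta}\,\Psi=\nu n\Big(\tau+\frac a\sigma\Big)\Psi .
$$
Integration gives
$$
\log\Psi(1)\le-\nu f(0,\tau)+\nu n\tau+3\nu^2\log(1+4/\theta_1).
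$$
Since $f(0,\tau)-n\tau=F(W)$ and $f$ increases with $\theta$, (5) follows. ∎

### Proof of Lemma 4

**(i) A net of subspaces.** Put $\delta=e^{-4L}$ and fix a support of size $k$. Let $\Pi(s,K)$ be the orthogonal projector onto the column space of $(sI;-I;K)$. The real and imaginary parts of its entries have the form $P_i/P_0$. Here $P_i$ and $P_0>0$ are polynomials of degree at most $2n$ in the $2k+2$ real coordinates of $(s,K)$.

Consider the polynomials $P_i-\frac{j\delta}{6n}P_0$ for integers $|j|\le6n/\delta+1$. There are at most $Cn^3/\delta$ of them. If they have the same signs at two parameter values, the corresponding projectors differ by at most $\delta$ in norm.

By [23], $m$ polynomials of degree at most $d$ in $v\le m$ real variables have at most $(Cdm/v)^v$ sign patterns in $\{-,0,+\}^m$. Choose one frame $(sI;-I;K)$ for each support and each pattern realized with $s\ne0$. There are at most $n^{2k}$ supports. We obtain a deterministic family of at most $e^{CkL}$ frames whose projectors form a $\delta$-net for those of all $k$-sparse frames.

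**(ii) A union bound.** Apply Lemma 3 with $\nu=\lceil\sqrt k\rceil$ and $\theta_1=\delta$. Let $T_0=C\sqrt kL$ with $C$ large. By Markov's inequality, with probability at least $1-2e^{-kL}$, every frame $W'=(X';Y')$ in the family satisfies
$$
\log|\det M'|^2-T_0\le F(W')\le\log\det(M'^*M'+\delta Y'^*Y')+T_0, \tag{11}
$$
where $M'=X'+GY'$. These inequalities are unchanged when $W'$ is multiplied on the right by an invertible matrix. They therefore hold for every basis of each subspace in the net.

**(iii) Approximation.** Let $W$ be as in the lemma. Since $X=I-GY$, we have $\|W\|\le5e^L$. Take a net projector $\Pi'$ within $\delta$ of the projector of $W$, and put $W'=\Pi'W$. Then
$$
\|W'-W\|\le5n^{-3},\qquad \|M'-I\|\le20n^{-3},\qquad \delta\|Y'\|^2\le4n^{-2}.
$$
In particular, $W'$ has rank $n$ and is a basis of the range of $\Pi'$. Both logarithms in (11) lie in $[-1,1]$, so $|F(W')|\le T_0+1$.

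From $[I\ \ G]W=I$ we get $\sigma_{\min}(W)\ge1/4$. For $t\in[1/n,2]$, the singular values of $(X;\sqrt tY)$ are thus at least $1/(4\sqrt n)$. Passing to $W'$ changes them by $O(n^{-3})$, so $|F_t(W)-F_t(W')|\le1$.

Finally, $F_{t+1/n}\ge F_t-1$ for every frame. Restricting the maximum to $[1/n,2]$ therefore changes $F$ by at most one. Hence $|F(W)|\le T_0+3$. ∎

### Proof of Lemma 5

Take real points $s_0,s_1\notin\mathcal E$ with $s_-\le s_0\le s_1\le\frac54s_0$, and put $t_i=\tau(W(s_i))$. Let $\langle\cdot\rangle$ denote the average over the circle $|s-s_0|=s_0/2$.

For fixed $t$, the Cauchy–Binet formula writes $\det(X^*X+tY^*Y)$ as a sum of squared moduli of holomorphic functions. Hence $s\mapsto F_t(W(s))$ is subharmonic. On the circle, $T-F_t\ge0$ outside a finite set. The Poisson kernels at $s_0$ and $s_1$ are at least $1/3$. Therefore
$$
\tfrac13\langle T-F_{t_i}\rangle\le T-F_{t_i}(W(s_i))=T-F(W(s_i))\le2T,\qquad i=0,1 .
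$$
At each point of the circle outside $\mathcal E$, inequality (3) gives
$$
2T-F_{t_0}-F_{t_1}\ge\tfrac n4\big[(t_0-\tau)^2+(t_1-\tau)^2\big]\ge\tfrac n8(t_0-t_1)^2 .
$$
Averaging yields $(t_0-t_1)^2\le96T/n$. We can pass from $s_-$ to $s_+$ in $O(1+\log(s_+/s_-))$ such steps, which proves the lemma. ∎

### Proof of Theorem 1

Assume $\|G\|\le3$. Let $K\in\mathcal S$ have at most $k$ links and cost $J$, and define $W(s)$ by (6). Write $\tau(s)=\tau(W(s))$. All points at which $\tau$ is evaluated are real, positive and chosen to avoid the poles of $K$.

Since $\|Y\|_{\mathcal H_2}^2=J$, the Cauchy–Schwarz inequality gives
$$
\|Y(s)\|_F^2\le\frac J{2\operatorname{Re}s}. \tag{12}
$$
At $s=1$, the identity $X+GY=I$ implies $\sqrt n\le4\|Y(1)\|_F$. Hence $J\ge n/8$.

Let $b_1,\dots,b_n\ge1$ be the eigenvalues of $I+K(s)^*K(s)$. By (9),
$$
\frac1n\partial_tF_t=\frac1n\sum_i\frac{b_i}{s^2+tb_i}-1\ge\frac1{s^2+t}-1 . \tag{13}
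$$
If $\tau(s)>0$, then (9) and $X^*X+\tau Y^*Y\succeq\tau W^*W\succeq\tau I/16$ give $n\le16\|Y(s)\|_F^2/\tau(s)$. Combining these facts with (12), we obtain
$$
1-s^2\le\tau(s)\le\frac{8J}{ns}. \tag{14}
$$
In each part below, Lemma 4 is used once for each $k$, with a deterministic $L\ge\log n$. The total failure probability is at most $4\sum_{k\ge1}n^{-k}=o(1)$.

**(i) Proof of 1).** Put $L=c_1(n/\sqrt k)^{1/3}$, with $c_1>0$ small. If $L<\log n$, the bound $J\ge n/8$ suffices.

Otherwise, suppose that $J\le e^L$. Choose $s_-\in[1/4,1/2]$ and $s_+\in[e^L,2e^L]$. By (12), $\|Y(s)\|\le e^L$ for $\operatorname{Re}s\ge1/8$. By (14), $\tau(s_-)\ge3/4$ and $\tau(s_+)\le1/4$. Lemmas 4 and 5 now give
$$
\tfrac12\le CL\big(\sqrt kL/n\big)^{1/2}=Cc_1^{3/2}.
$$
This is false for small $c_1$. Hence $\log J>L\ge\log n$.

**(ii) Proof of 2).** Here $\operatorname{rank}K(s)\le k\le(1-\epsilon)n$, so at least $\epsilon n$ of the $b_i$ equal one. For $s\ge2$ and $t=1-\epsilon/2$, the equality in (13) gives
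$$
\frac1n\partial_tF_t\le\frac{1-\epsilon}{1-\epsilon/2}+\frac\epsilon4-1<0 .
$$
Thus $\tau(s_+)\le1-\epsilon/2$ for $s_+\in[2,3]$. By (14), $\tau(s_-)\ge1-\epsilon/4$ for $s_-\in[\sqrt\epsilon/4,\sqrt\epsilon/2]$.

Put $L=c_2n/\sqrt k$, which exceeds $\log n$ for large $n$. If $J\le e^L$, then $\|Y(s)\|\le e^L$ for $\operatorname{Re}s\ge\sqrt\epsilon/8$. Lemmas 4 and 5 give $\epsilon/4\le C_\epsilon\sqrt{c_2}$. This is false when $c_2=c_2(\epsilon)$ is small. ∎

### Proof of Lemma 6

Fix $r$ and write $Z=Z_r$. Put $d_a=Z^\top B^\top w_a$ and $f_a=Z^\top v_a$.

**(i) Interpolating vectors.** We construct proper rational $\mathbb C^r$-valued functions $g_a,h_a$, analytic on $\overline{\mathbb H}_\alpha$, such that
$$
d_b^\top g_a(p_b)=f_b^\top h_a(p_b)=\delta_{ab},\qquad \|g_a\|,\|h_a\|\le n^3\Lambda^2e^{D/r}\ \text{ on }\overline{\mathbb H}_\alpha. \tag{15}
$$
Fix $a$ and let $\mathcal I=\{b:p_b\ne p_a,\bar p_a\}$. Start from $\Theta=I_r$. For each $b\in\mathcal I$ in turn, let $\Pi_b$ be the orthogonal projector onto the span of $(d_b^\top\Theta(p_b))^*$, and replace $\Theta$ by
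$$
\Theta\,(I-\Pi_b+\beta_{p_b}\Pi_b).
$$
This enforces $d_b^\top\Theta(p_b)=0$ and preserves the earlier conditions. Each factor is contractive on $\overline{\mathbb H}_\alpha$ and has determinant $\beta_{p_b}$ or $1$. By (c),
$$
\|\Theta(p_a)\|\ge|\det\Theta(p_a)|^{1/r}\ge e^{-D/r}.
$$
If $p_a$ is not real, then $\bar p_a$ is also a pole, and we multiply $\Theta$ by $\beta_{\bar p_a}$. Now $d_b^\top\Theta(p_b)=0$ for all $b\ne a$. Choose a unit vector $\xi$, depending only on $\Theta$, such that $y=\Theta(p_a)\xi$ satisfies $\|y\|\ge e^{-D/r}/\Lambda$.

Since $R$ is real-rational, the span of $\{B^\top w_b:b\in\mathcal I\}$ is invariant under conjugation. Its orthogonal projector $\Pi$ is therefore real, and $\Pi Z$ is independent of $(I-\Pi)Z$. The vector $y$ depends only on $\Pi Z$. By (b), $\tilde w=(I-\Pi)B^\top w_a$ has norm at least $1/\Lambda$.

Conditionally on $\Pi Z$, the number $d_a^\top y$ is a constant plus $\tilde w^\top Zy$. The real or the imaginary part of the latter is Gaussian with variance at least $\|y\|^2/(2\Lambda^2)$. Hence
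$$
|d_a^\top y|\ge\frac{\|y\|}{n^3\Lambda}
$$
with probability at least $1-2n^{-3}$. On this event, set $g_a=\Theta\xi/(d_a^\top y)$.

The same argument with $v_b$ in place of $B^\top w_b$ gives $h_a$. A union bound shows that (15) and $\|Z\|\le3\sqrt n$ hold for all $a$ and $r$ with probability at least $1-C/n$.

**(ii) Removing the poles.** Define the strictly proper matrix
$$
Q(s)=\sum_a(s-p_a)\Big(\frac{p_a+2}{s+2}\Big)^2g_a(s)h_a(s)^\top .
$$
By (15), for every $b$,
$$
d_b^\top Q(p_b)=0,\qquad Q(p_b)f_b=0,\qquad d_b^\top Q(s)f_b=(s-p_b)+O((s-p_b)^2).
$$
Near $p_b$, write $R$ as $v_bw_b^\top/(s-p_b)$ plus an analytic function. The three conditions show that
$$
RBZQ,\qquad QZ^\top R,\qquad R-RBZQZ^\top R \tag{16}
$$
have no pole at $p_b$. These matrices are thus analytic on $\overline{\mathbb H}_\alpha$.

This property is preserved when $Q(s)$ is replaced by $\frac12\big(Q(s)+\overline{Q(\bar s)}\big)$. We may therefore take $Q$ real-rational, with $\|Q(s)\|\le\Lambda^Ce^{2D/r}/|s+2|$ on $\overline{\mathbb H}_\alpha$.

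**(iii) The controller.** Put
$$
K_{\rm c}=(I-QZ^\top RBZ)^{-1}Q,\qquad K_1=ZK_{\rm c}Z^\top,\qquad K=\kappa I+K_1 .
$$
The inverse exists as a proper rational matrix because $Q$ and $R$ vanish at infinity. The Woodbury identity gives
$$
\Phi=R-RBZQZ^\top R,\qquad K_1\Phi=ZQZ^\top R,
$$
$$
\Phi BK_1=RBZQZ^\top,\qquad K_1-K_1\Phi BK_1=ZQZ^\top .
$$
Since $\kappa$, $Q$ and the matrices (16) are stable, so are the four maps (1).

By (a), both $(s+2)\Phi$ and $(s+2)K\Phi$ are bounded by $\Lambda^Ce^{2D/r}$ on the line $\operatorname{Re}s=-\alpha$. They are proper and analytic on $\overline{\mathbb H}_\alpha$. The maximum principle extends the bound to the imaginary axis, and integration proves the lemma. ∎

### Proof of Theorem 2

Fix a plant that satisfies the conclusions of Lemma 1. Let the Gaussian matrix $Z_n$ of Lemma 6 be independent of the plant.

**(i) Without local compensators.** Take $A_0=A$ and $\kappa=0$, and let $\lambda_j$ be the eigenvalues of $A$. Choose $\alpha\in(0,1)$ such that $|\operatorname{Re}\lambda_j+\alpha|\ge1/(3n)$ for all $j$. Lemma 1 gives (a) and (b) with $\Lambda=n^C$. For eigenvalues in $\mathbb H_\alpha$,
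$$
|\beta_{\lambda_b}(\lambda_a)|\ge|\lambda_a-\lambda_b|/8\ge\tanh(|\lambda_a-\lambda_b|/8).
$$
By (2), condition (c) holds with $D=Cn$. Lemma 6 yields stabilizing controllers $Z_rK_{\rm c}Z_r^\top$ of cost at most $n^Ce^{Cn/r}$.

**(ii) Properties of the compensator.** From now on, $B=V\operatorname{diag}(\lambda_j)V^{-1}$ and $N=\lceil(n/r)^{1/3}\rceil$. Let $\kappa$ be given by (7), and put
$$
\zeta_0(s)=\frac8N\sum_{j=1}^N\frac s{s+2^j},\qquad \zeta(s)=\frac s{\kappa(s)}=\zeta_0(s)+\eta s .
$$
We need four estimates on the half-plane $\operatorname{Re}s\ge-1$, where $\operatorname{Re}(s+2^j)\ge2^{j-1}$.

First, $\operatorname{Re}(1/\kappa)\ge\eta$ and $|1/\kappa|\le9$. Thus $1/9\le|\kappa|\le1/\eta$.

Second, put $u_j=|\operatorname{Im}s|/2^{j-1}$. The imaginary part of $s/(s+2^j)$ has modulus at most $2\min(u_j,1/u_j)$. Summing two geometric series gives
$$
|\operatorname{Im}\zeta_0(s)|<64/N . \tag{17}
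$$

Third, suppose that $|s|\ge2^{N+2}$. Then $|\zeta_0(s)-8|\le8/3$. Since $|\lambda_j|\le3$, we have both $|\zeta+\lambda_j|\ge2$ and $|\zeta+\lambda_j|\ge\eta|s|-14$. Hence
$$
|\zeta(s)+\lambda_j|\ge\eta|s|/8 . \tag{18}
$$

Fourth, let $\Omega=\{\operatorname{Re}s\ge-1,\ |s|\le2^{N+2}\}$. For distinct $s,s'\in\Omega$,
$$
\frac{\zeta(s)-\zeta(s')}{s-s'}=\eta+\frac8N\sum_{j=1}^N\frac{2^j}{(s+2^j)(s'+2^j)} .
$$
Each $\arg(s+2^j)$ lies between $0$ and $\arg(s+2)$, and $|\arg(s+2)|\le\varphi\doteq\arccos2^{-N-3}$. The same holds for $s'$. All terms on the right, including $\eta$, therefore lie in one sector of opening $2\varphi<\pi$. Projecting onto its bisector gives
$$
|\zeta(s)-\zeta(s')|\ge m|s-s'|,\qquad m\doteq2^{-N-3}\eta . \tag{19}
$$
The same formula shows that $m\le|\zeta'|\le17$ on $\Omega$.

**(iii) The plant $(0,B)$.** Take $A_0=0$, so that
$$
R=\kappa^{-1}V\operatorname{diag}\big((\zeta+\lambda_j)^{-1}\big)V^{-1}.
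$$
We verify the hypotheses of Lemma 6 with $\Lambda=(2^Nn)^C$.

By (19), each set $\{s\in\Omega:|\zeta(s)+\lambda_j|\le m/(3n)\}$ has diameter at most $2/(3n)$. Some line $\operatorname{Re}s=-\alpha$ with $\alpha\in(0,1)$ therefore misses all $n$ of these sets. Together with (18), this gives (a).

The poles of $R$ in $\mathbb H_\alpha$ solve $\zeta(p)=-\lambda_j$. By (18) they lie in $\Omega$. By (19) each $j$ contributes at most one pole, and that pole is simple. Distinct indices give distinct poles, so we may relabel to have $\zeta(p_a)=-\lambda_a$. The residue at $p_a$ is the $a$th column of $V$ times the $a$th row of $V^{-1}$, divided by $\kappa(p_a)\zeta'(p_a)$. This divisor has modulus at most $17/\eta$. Lemma 1 now gives (b).

For (c), the choice of $\eta$ and the eigenvalue gap give
$$
|\zeta_0(p_a)-\zeta_0(p_b)|\ge|\lambda_a-\lambda_b|-2^{N+3}\eta\ge\tfrac12|\lambda_a-\lambda_b| .
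$$
By (17), $\zeta_0$ maps $\mathbb H_\alpha$ into a strip of half-width $64/N$. The hyperbolic metric of curvature $-1$ on this strip has density at least $\pi N/128$. Moreover, $|\beta_{p_b}(p_a)|$ is the hyperbolic tangent of half the hyperbolic distance between $p_a$ and $p_b$ in $\mathbb H_\alpha$. The Schwarz–Pick lemma thus yields
$$
|\beta_{p_b}(p_a)|\ge\tanh\big(N|\lambda_a-\lambda_b|/200\big).
$$
By (2) and $N\le2n^{1/3}$, condition (c) holds with $D=Cn/N^2$.

Since $N^3\ge n/r$, we have $D/r\le CN$. Lemma 6 gives a controller $K=\kappa I+Z_rK_{\rm c}Z_r^\top$ that stabilizes $(0,B)$, with
$$
J(K)+\|\Phi\|_{\mathcal H_\infty}\le\Gamma\doteq(2^Nn)^C .
$$
At most $2n^{1/3}$ values of $N$ occur. The conclusion therefore holds for all $r$ with probability $1-O(n^{-2/3})$.

**(iv) Restoring $A$.** Put $\omega=6\Gamma$ and $K_\omega(s)=\omega K(s/\omega)$. For the plant $(0,B)$, this controller is stabilizing, has cost at most $\omega\Gamma$, and has closed-loop map $\Phi_\omega(s)=\omega^{-1}\Phi(s/\omega)$. Hence $\|A\Phi_\omega\|_{\mathcal H_\infty}\le1/2$.

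By the small-gain theorem, $K_\omega$ also stabilizes $(A,B)$. The maps from $w$ to $x$ and $u$ are multiplied on the right by $(I-A\Phi_\omega)^{-1}$. The cost is therefore at most
$$
4\omega\Gamma\le n^Ce^{C(n/r)^{1/3}} .
$$

**(v) Passing to coordinate channels.** Write $Z_n=OS$, with $O$ orthogonal and $S$ upper triangular. Only the first $r$ rows of $O^\top Z_r$ are nonzero. Thus the map $K\mapsto O^\top KO$ sends the controllers of (i) to controllers supported on $\mathcal B_r$, and those of (iv) to controllers supported on $\mathcal D_r$.

The transformed controllers stabilize $(O^\top AO,O^\top BO)$ with unchanged cost. Since $O$ is independent of $(A,B)$, this pair has the same distribution as $(A,B)$. This proves the theorem. ∎
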